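# WHICH MECHANISMS RETAIN THE MARKOV PROPERTY UNDER FEEDBACK?

Claude

*Autonomous unpublished manuscript*

Koster and Spirtes showed that the conditional independencies of a linear normal system with independent errors can be read off its graph, even if the graph has cycles. This article determines which other mechanisms can be connected in feedback loops with the same result. The law of a network is taken to be the normalized product of its conditional densities. For a finite family of mechanisms on finite state spaces, we prove that all networks built from the family are global Markov if and only if the functions of the variables can be given degrees that no mechanism raises. For strictly positive mechanisms the condition remains necessary under every other modular definition of the joint law. For binary variables of a single type and mechanisms with one output, only linear probability models qualify, and on every directed graph almost all of these are faithful. For generalized linear models, under a differentiability assumption, exactly three families remain: the normal, the Poisson and the binomial, each with the identity link.

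## 1. Introduction

In a recursive causal model the form of the mechanisms is irrelevant to the Markov property. Any conditional distributions may be attached to the vertices, and every separation in the graph yields a conditional independence. Koster (1996) extended the global Markov property to reciprocal graphs, which allow feedback, and showed that for positive densities it is equivalent to a Gibbs factorization with normalization conditions. He and, independently, Spirtes (1995) proved that linear normal systems with independent errors have this property. In the presence of cycles the normalization conditions are real constraints, and it is not evident what else satisfies them. Koster closed his paper by asking how discrete and other parametric families should be introduced into the theory.

Later work has gone in two directions. The first gives sufficient conditions. Spirtes (1995) showed that nonlinear systems can violate the Markov property. Pearl and Dechter (1996) asserted it for uniquely solvable discrete systems, Neal (2000) found a counterexample, and Forré and Mooij (2017) proved it for discrete systems that are uniquely solvable on every ancestral set; see also Bongers, Forré, Peters and Mooij (2021). The second direction admits more mechanisms and weakens the conclusion. Examples are the σ-separation of Forré and Mooij (2017), the undirected criterion of Schmidt and Murphy (2009) and the p-separation of Ferradini, Gitton and Vilasini (2025). None of these results identifies the property of a mechanism that makes the original criterion valid.

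We identify that property. A linear equation can be used in any graph, as often as one likes. Accordingly, we ask which *families* of mechanisms give a Markov law however they are wired together. Our main result, Theorem 3.1, answers this for finite families on finite state spaces. There must be a notion of polynomial degree for each type of variable such that conditional expectation never raises the degree. No numerical coding of the states is assumed, since the degrees are produced by the proof. The condition allows systems that are not uniquely solvable. It concerns families, and an individual network may be Markov without satisfying it (Example 1).

Several tools come from other fields. The triangular action of a Markov operator on polynomials has long been used to find eigenvalues [Cannings (1974) and Diaconis, Khare and Saloff-Coste (2008)]. The link between values of closed tensor networks and orbit closures appears in Acuaviva et al. (2023) and Cai and Young (2025). The new steps here are to derive the required tensor identities from independence statements, and to turn the resulting degeneration, through a theorem of Kempf (1978), into a description of the mechanisms.

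The article is organized as follows. Section 2 defines networks and their laws. Section 3 states the main theorem and proves sufficiency, and Section 4 proves necessity. Section 5 treats binary variables and gives a binary counterpart of Koster's theorem on Markov perfectness for directed graphs. Section 6 treats regression families whose response need not be finite. Section 7 lists open questions.

## 2. Mechanisms and networks

We use the graph terminology of Koster (1996). A graph $G=(V,E)$ has arrows and lines, and its *path components* are the classes of vertices connected by lines. It is *reciprocal* if no arrow joins two vertices of one path component. A *directed cycle* follows lines and forward arrows and uses at least one arrow. A *chain graph* has no such cycle.

The boundary $\mathrm{bd}(a)$ consists of the vertices outside $a$ that send an arrow or a line into $a$, and $\mathrm{cl}(a)=a\cup\mathrm{bd}(a)$. A set with empty boundary is *anterior*, and $\mathrm{an}(a)$ is the least anterior set containing $a$. The moral graph $G^m$ is obtained by completing the boundary of each path component and dropping all directions. A law is *global $G$-Markov* if $X_a\perp X_b\mid X_c$ whenever $c$ separates $a$ and $b$ in $(G_{\mathrm{an}(a\cup b\cup c)})^m$. On directed graphs this is the $d$-separation criterion [Spirtes (1995) and Forré and Mooij (2017)].

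Fix finitely many *types* of variables. Type $s$ has a state space $S_s$ with a σ-finite measure, which is counting measure if $S_s$ is finite.

A *mechanism* is a conditional density $k(y\mid x)$ of a nonempty list of typed outputs given a list of typed inputs. It comes with a diagram, consisting of a connected undirected graph on the outputs and at least one arrow from each input to an output. We require $k$ to be a product of nonnegative functions of complete sets in the moral graph of this diagram. For a single output this is no restriction.

A *network* $N$ over a family $\mathscr M$ of mechanisms is a finite set $V$ of typed variables, partitioned into exogenous variables and *blocks*. Each exogenous variable $v$ has a positive density $p_v$. Each block $u$ is the output list of a copy $k_u$ of a member of $\mathscr M$, whose inputs are distinct variables outside $u$ of the appropriate types. The diagrams together form a reciprocal graph $G$ on $V$, in which $\mathrm{bd}(u)$ is the set of inputs of $u$. Put

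$$q_N(x)=\prod_{v\text{ exogenous}}p_v(x_v)\prod_{u}k_u(x_u\mid x_{\mathrm{bd}(u)}).$$

If the integral of $q_N$ is positive and finite, normalization gives the *product law* of $N$.

This is the usual law for a chain graph. It is also the law of a nonsingular linear system with independent errors having densities, because the Jacobian is constant. For discrete structural equations with independent errors, $q_N(x)$ is the probability that $x$ is a solution. The product law is therefore the law of the solution when that is unique, and in general it is the law adopted by Ferradini, Gitton and Vilasini (2025).

For a union $w$ of blocks, with product measure $\mu_w$, define

$$Z_w(x_{V\setminus w})=\int\prod_{u\subseteq w}k_u(x_u\mid x_{\mathrm{bd}(u)})\,d\mu_w(x_w).$$

**LEMMA 2.1.** *Suppose $N$ has a product law, and that $Z_w$ is constant whenever $w$ is the union of the blocks outside an anterior set. Then the marginal law on each anterior set is the product law of the subnetwork on that set, and the product law of $N$ is global $G$-Markov.*

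PROOF. An anterior set $a$ contains the closure of every block that it meets. Integrate $q_N$ first over the blocks outside $a$ and then over the exogenous variables outside $a$. What remains is a constant times the factors belonging to $a$. This density factorizes over complete sets of $(G_a)^m$, so separation in that graph implies conditional independence [Lauritzen (1996), Proposition 3.8]. □

**EXAMPLE 1.** Take the graph $X_1\to Y_1\rightleftarrows Y_2\leftarrow X_2$ of Koster's Example 3, with values $\pm1$ and positive mechanisms. Write the mean of the mechanism for $Y_1$ as $\alpha_1(x_1)+\beta_1(x_1)y_2$, and likewise for $Y_2$. Summing over $y_1,y_2$ gives

$$Z(x_1,x_2)=1+\beta_1(x_1)\beta_2(x_2).$$

So $X_1\perp X_2$ if and only if one of $\beta_1,\beta_2$ is constant. If $\beta_1$ varies and $\beta_2$ is a nonzero constant, this network is Markov. But the loop of length four that uses the two mechanisms alternately has $Z=1+\beta_2^2\beta_1(x_1)\beta_1(x_1')$, and it is not Markov.

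One might hope to avoid such failures by defining the joint law differently. Suppose the state spaces are finite and the mechanisms strictly positive. For a block $u$, let $N^u$ be the network in which the variables of $u$ have been made exogenous and uniform. A rule that assigns a positive law $p_N$ to every network over $\mathscr M$ is called *modular* if it satisfies two conditions.

- **R-1.** If $G$ is a chain graph, then $p_N=q_N$.
- **R-2.** For every block $u$, the conditional law of $X_{V\setminus\mathrm{cl}(u)}$ given $X_{\mathrm{cl}(u)}$ is the same under $p_N$ and $p_{N^u}$. Here the closure is taken in the graph of $N$.

Condition R-2 is what the Markov property asserts about a switch that points into $u$ and selects between its mechanism and randomization [cf. Dawid (2002)]. The product law is a modular rule.

Call a network *spread* if every directed cycle passes through two blocks with disjoint closures.

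**LEMMA 2.2.** *Every modular rule assigns the product law to every spread network.*

PROOF. We use induction on the number of blocks. If there is no directed cycle, R-1 applies. Otherwise choose blocks $u,u'$ with disjoint closures. The network $N^u$ is spread, so $p_{N^u}$ is proportional to $q_{N^u}$. By R-2, $p_N/p_{N^u}$ is a function of $x_{\mathrm{cl}(u)}$, and so is $q_N/q_{N^u}$. Hence $p_N/q_N$ is a function of $x_{\mathrm{cl}(u)}$. In the same way it is a function of $x_{\mathrm{cl}(u')}$, so it is constant. □

## 3. Graded families

In Sections 3 to 5 all state spaces are finite. Let $F_s$ be the algebra of real functions on $S_s$. A *grading* consists, for each type $s$, of subspaces $F_s^0\subseteq F_s^1\subseteq\cdots$ such that

$$F_s^0=\{\text{constants}\},\qquad F_s^d\,F_s^e\subseteq F_s^{d+e},\qquad F_s^d=F_s\ \text{ for large }d.$$

The degree of $f$ is the least $d$ with $f\in F_s^d$. A function of several variables has degree at most $d$ if it is a linear combination of products $\prod_i f_i(x_i)$ with $\sum_i\deg f_i\le d$. Then $\deg(fg)\le\deg f+\deg g$, also when $f$ and $g$ have variables in common.

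A mechanism acts on functions of its outputs by

$$(Kf)(x)=\sum_y f(y)\,k(y\mid x).$$

The family $\mathscr M$ is *graded* if there is one grading under which $\deg Kf\le\deg f$ for all its mechanisms and all $f$.

**EXAMPLE 2.** (a) Use ordinary polynomial degree on $\{0,\dots,n\}$. Binomial mechanisms with index $n$ and a success probability $\theta$ affine in the inputs form a graded family, since the $d$th factorial moment is a multiple of $\theta^d$.

(b) Give all nonconstant functions of one variable degree 1. A mechanism with one output then respects degrees exactly when $k(y\mid x)$ is additive in the inputs. The mixture transition models of Raftery (1985) have this form.

(c) Types may have different scales of degree. An input of sufficiently low degree may enter the intercept in (a) through an arbitrary function.

**THEOREM 3.1.** *Let $\mathscr M$ be a finite family of mechanisms on finite state spaces. The following statements are equivalent.*

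(i) *Whenever a network over $\mathscr M$ has a product law, that law is global $G$-Markov.*

(ii) *Whenever a network over $\mathscr M$ has a product law, its exogenous variables are mutually independent under that law.*

(iii) *In every network over $\mathscr M$, all the functions $Z_w$ are constant.*

(iv) *$\mathscr M$ is graded.*

*If the mechanisms are strictly positive, these are also equivalent to:*

(v) *There is some modular rule under which every network over $\mathscr M$ is global $G$-Markov.*

Lemma 2.1 gives (iii) ⇒ (i). The exogenous variables form an anterior set without edges, so (i) ⇒ (ii). In the positive case (i) ⇒ (v) is clear. We prove (iv) ⇒ (iii) now and the remaining implications in Section 4.

PROOF OF (iv) ⇒ (iii). Choose a basis of each $F_s$ that contains the function 1 and a basis of every $F_s^d$. Products of these functions form a basis for the functions of any list of variables. Assign to each product the sum of the degrees of its factors. A function has degree at most $d$ exactly when its expansion uses only products of degree at most $d$. The only product of degree 0 is 1.

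For a function $\varphi$ of the variables in $w$, put

$$(T\varphi)(x_V)=\sum_{y_w}\varphi(y_w)\prod_{u\subseteq w}k_u(y_u\mid x_{\mathrm{bd}(u)}).$$

If $\varphi=\prod_u\varphi_u$ is a basis product, then $T\varphi=\prod_uK_u\varphi_u$, so $\deg T\varphi\le\deg\varphi$. Expand over the basis products $\psi$ of the variables in $w$:

$$T\varphi=\sum_\psi c_{\psi\varphi}(x_{V\setminus w})\,\psi(x_w).$$

The degree bound forces $c_{\varphi\varphi}$ to have degree 0, that is, to be constant.

For fixed $x_{V\setminus w}$, $T$ is a linear operator on the functions of $x_w$. Computing its trace in the basis of indicator functions and in the basis of products gives

$$Z_w(x_{V\setminus w})=\sum_\varphi c_{\varphi\varphi}. \tag{3.1}$$

The right side is constant. □

## 4. From independence to a grading

Both (ii) and, by Lemma 2.2, (v) imply the following statement.

(∗) *Under the product law of every spread network that has one, the exogenous variables are mutually independent.*

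It remains to prove that (∗) implies (iv). We begin with a lemma on matrices.

**LEMMA 4.1.** *Let $A_0,A_1$ be stochastic $m\times m$ matrices. Suppose that for every sufficiently large multiple $n$ of $m!$ there are nonnegative functions $g_1,\dots,g_n$ on $\{0,1\}$ with*

$$\operatorname{tr}(A_{i_1}\cdots A_{i_n})=g_1(i_1)\cdots g_n(i_n)\quad\text{for all } i_1,\dots,i_n .$$

*Then $\operatorname{tr}A_0=\operatorname{tr}A_1$.*

PROOF. Let $n$ run through these multiples. The eigenvalues of a stochastic matrix lie in the closed unit disc. Those on the circle include 1 and are roots of unity of order at most $m$. Thus $\operatorname{tr}A_0^n$ and $\operatorname{tr}A_1^n$ tend to positive integers, and for large $n$ all $g_t$ are positive.

By cyclic invariance of the trace, $\rho_n=g_t(1)/g_t(0)$ does not depend on $t$. Since $\rho_n^n=\operatorname{tr}A_1^n/\operatorname{tr}A_0^n$, we have $\rho_n=1+O(1/n)$.

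For any real $h$, put $A_h=(1-h)A_0+hA_1$. By multilinearity,

$$\operatorname{tr}A_h^n=(1+h(\rho_n-1))^n\operatorname{tr}A_0^n ,$$

which is bounded in $n$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $C=A_h^{m!}$. The series $\sum_j z^j\operatorname{tr}C^j=\sum_i(1-\lambda_iz)^{-1}$ has bounded coefficients, hence no pole in $|z|<1$. So all eigenvalues of $A_h$ have modulus at most 1, and $|\operatorname{tr}A_h|\le m$ for every real $h$. As $\operatorname{tr}A_h$ is affine in $h$, it is constant. □

A *wiring* $D$ is defined like a network, except that the inputs of a block may repeat and may belong to the block itself. Write $Z_D(x)$ for the product of all its mechanisms, summed over all variables in blocks, with the exogenous variables held at $x$.

**LEMMA 4.2.** *If (∗) holds, then $Z_D$ is constant for every wiring $D$.*

PROOF. Let $r\ge1$ bound the number of inputs of a mechanism. For $n\ge1$ we define a wiring $D_n$ with variables $(v,t)$ and blocks $(u,t)$, where the time $t$ is taken modulo $n$. If $v$ is the $j$th input of $u$ in $D$, then $(v,t-j)$ is the $j$th input of $(u,t)$. Thus $D_1=D$. For $n>r$, $D_n$ is a network, and we give its exogenous variables uniform densities.

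For $n>3r$ this network is spread. Indeed, time is unchanged along a line and advances by between 1 and $r$ along an arrow. Around a directed cycle it advances by a positive multiple of $n$. Starting from a block at time $t$, the cycle therefore reaches a block at time $t+d$ with $r<d\le2r$. The closures of these two blocks occupy times in $[t-r,t]$ and $[t+1,t+2r]$, which are disjoint modulo $n$.

For each value $x$ of the exogenous variables of $D$, define a stochastic matrix $A_x$ on lists $(z_1,\dots,z_r)$ of configurations of $D$. It moves such a list to $(z_0,z_1,\dots,z_{r-1})$. The exogenous part of $z_0$ is $x$, and its blocks are drawn independently from their mechanisms, the $j$th input being read from $z_j$. Closed sequences of $n$ such moves correspond to $n$-periodic sequences of configurations. Therefore, for every $n\ge1$,

$$Z_{D_n}(x_1,\dots,x_n)=\operatorname{tr}(A_{x_1}\cdots A_{x_n}). \tag{4.1}$$

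For $n>3r$, the left side either vanishes identically or is proportional to the joint law of the exogenous variables. By (∗) it is a product of nonnegative functions of the separate $x_t$. Lemma 4.1, applied to any two values of $x$, shows that $\operatorname{tr}A_x$ is constant. This trace is $Z_D(x)$, by (4.1) with $n=1$. □

We need three facts from invariant theory. Let $W$ be the complexification of a finite direct sum of tensor products of the spaces $F_s$ and their duals. The group $\Gamma=\prod_s\mathrm{GL}(F_s\otimes\mathbb C)$ acts on $W$. Closures refer to the Zariski topology.

- **I-1** [Weyl (1939)]. Every $\Gamma$-invariant polynomial on $W$ is a linear combination of complete contractions. A complete contraction takes finitely many copies of the components of a point, pairs every slot of kind $F_s$ with one of kind $F_s^*$, and sums over the paired indices.
- **I-2** [Mumford, Fogarty and Kirwan (1994), Corollary 1.2]. Given two disjoint closed $\Gamma$-stable subsets of $W$, some invariant polynomial equals 0 on the first and 1 on the second.
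- **I-3** [Kempf (1978), Section 4]. Let $\omega$ be a real point and $Y$ a closed $\Gamma$-stable set defined over $\mathbb R$ that meets the closure of $\Gamma\omega$. Then there is an algebraic homomorphism $\lambda:\mathbb C^*\to\Gamma$, defined over $\mathbb R$, such that $\lim_{z\to0}\lambda(z)\omega$ exists and lies in $Y$.

**PROPOSITION 4.3.** *If $Z_D$ is constant for every wiring $D$, then $\mathscr M$ is graded.*

PROOF. Let $\omega$ be the point whose components are the following linear maps:

- for each type, the multiplication $F_s\otimes F_s\to F_s$ and the unit $\mathbb R\to F_s$;
- for each $x\in S_s$, the evaluation $F_s\to\mathbb R$ at $x$;
- for each mechanism, its operator $K$.

Fix a state $o_s$ of each type. Let $\omega'$ be obtained from $\omega$ by replacing every evaluation of type $s$ by evaluation at $o_s$. Let $Y$ be the linear subspace of $W$ on which, for each type, all evaluation components coincide. It is $\Gamma$-stable and contains $\omega'$.

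*Step 1: every complete contraction has the same value at $\omega$ and $\omega'$.* Call slots of kind $F_s^*$ outgoing, slots of kind $F_s$ incoming, and a matched pair of slots a wire. In the bases of indicator functions, a contraction is a sum over all assignments of states to wires. The components act as follows.

- An evaluation fixes the state of its one outgoing wire.
- A unit puts no condition on its one incoming wire.
- A multiplication forces its two outgoing wires to agree with its incoming wire.
- A mechanism contributes $k(y\mid x)$, where $x$ is on its incoming wires and $y$ on its outgoing wires.

For a wire leaving a multiplication, call the wire entering that multiplication its predecessor. Divide the wires into the classes connected by predecessor links. All wires of a class carry the same state. A class of $c$ wires needs at least $c-1$ links, and each wire has at most one predecessor. So at most one wire of a class leaves an evaluation or a mechanism.

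The classes are therefore the variables of a wiring $D$, with one block for each copy of a mechanism. Its exogenous variables are the classes fed by an evaluation and the classes fed by nothing. The contraction is obtained from $Z_D$ by fixing the former and summing over the latter. Passing from $\omega$ to $\omega'$ changes only the fixed values, and $Z_D$ is constant.

*Step 2: a one-parameter subgroup.* By Step 1 and I-1, all invariant polynomials agree at $\omega$ and $\omega'$. By I-2, the closure of $\Gamma\omega$ meets $Y$. Take $\lambda$ as in I-3. There are decompositions into real subspaces

$$F_s=\bigoplus_{d\in\mathbb Z}F_{s,d}$$

such that $\lambda(z)$ acts on $F_{s,d}$ by $z^{-d}$. Call $d$ the weight. Weights add in tensor products, and $\mathbb R$ has weight 0.

The part of a linear map that takes weight $d$ to weight $d'$ is multiplied by $z^{d-d'}$. Existence of the limit thus means that no component of $\omega$ raises weights. The limit consists of the parts that preserve weights.

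*Step 3: the grading.* A function of negative weight is annihilated by every evaluation, so it is zero. Since the unit does not raise weights, $1\in F_{s,0}$. The limit lies in $Y$, so all evaluations agree on $F_{s,0}$. Hence $F_{s,0}$ consists exactly of the constants.

Put $F_s^d=\bigoplus_{e\le d}F_{s,e}$. This is a grading because multiplication does not raise weights. The operators $K$ do not raise weights either, so $\mathscr M$ is graded. □

Lemma 4.2 and Proposition 4.3 complete the proof of Theorem 3.1.

The same argument locates the uniquely solvable systems within the theorem. If structural equations with independent errors have an almost surely unique solution in every network, then $Z_w=1$ throughout. This is a degenerate case of gradedness, comparable to the recursiveness that coherency imposes on discrete simultaneous equations [cf. Lewbel (2007)].

**COROLLARY 4.4.** *For $\mathscr M$ as in Theorem 3.1, all $Z_w$ equal 1 in all networks if and only if there is a grading under which $\deg Kf<\deg f$ for every mechanism and every nonconstant $f$.*

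PROOF. Under such a grading, only $\varphi=1$ contributes to (3.1).

Conversely, (4.1) gives $\operatorname{tr}A_x^n=1$ for all $n>r$. So the only nonzero eigenvalue of $A_x$ is a simple eigenvalue 1, and $Z_D=1$ for every wiring. Modify $\omega'$ by replacing each mechanism by the one that always returns the states $o_s$. These mechanisms also give $Z_D=1$, so Step 1 remains valid.

Shrink $Y$ by requiring each mechanism component to equal the tensor product of the evaluation components of its outputs, followed by the tensor product of the unit components of its inputs. This set is closed, $\Gamma$-stable and defined over $\mathbb R$, and it contains the modified $\omega'$. Steps 2 and 3 give a grading. The limiting evaluations vanish on positive weights, hence so does the weight-preserving part of each $K$. □

## 5. Binary systems and Markov perfectness

Let all variables take the values $\pm1$ and let each mechanism have one output. A mechanism is determined by its mean, which is a multilinear polynomial in the inputs. A grading simply assigns a positive integer to each type, namely the degree of the function $x$. The mechanisms respect it when the degrees in each monomial of each mean add up to at most the degree of the output.

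The *cycle component* of a vertex consists of the vertices that are both its ancestors and its descendants.

**COROLLARY 5.1.** (a) *If there is only one type, a finite family is graded if and only if every mean is affine in the inputs.*

(b) *Consider one system on a directed graph, in which every parent occurs in the mean of its child. Give each vertex its own type. Its mechanisms form a graded family if and only if no product term in the mean of any vertex $v$ contains a variable from the cycle component of $v$.*

PROOF. Part (a) is immediate. In (b), degrees cannot decrease along arrows, so they are constant on cycle components. A monomial containing a variable from the component of $v$ then has no room for a second variable. Conversely, number the components so that arrows between them go forward, and give degree $|V|^i$ to the vertices of the $i$th component. □

For example, the logistic mean $\tanh(\alpha+\beta x_1+\beta'x_2)$ has a product term whenever $\alpha\beta\beta'\ne0$. With one type, no modular rule makes all networks built from this mechanism Markov.

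The mechanisms in (a) are the linear probability models. These have been used in simultaneous equations, in a different formulation, by Heckman and MaCurdy (1985). We show that they realize exactly the separations of any directed graph. The reduction to a tree follows Geiger and Pearl (1990), and the genericity argument follows Meek (1995).

**THEOREM 5.2.** *Let $G$ be a directed graph, possibly cyclic. Let $B=(\beta_{vj})$ vanish unless $j\to v$, and suppose $|\alpha_v|+\sum_j|\beta_{vj}|<1$ for all $v$. Then*

$$p(x)=\frac{1}{\operatorname{per}(I+B)}\prod_{v\in V}\frac{1+x_v(\alpha_v+\sum_j\beta_{vj}x_j)}{2},$$

*where* per *denotes the permanent, is a positive global $G$-Markov law on $\{-1,1\}^V$. For Lebesgue almost all such $(\alpha,B)$, its conditional independencies are exactly the separations of $G$.*

PROOF. Regard parentless vertices as mechanisms without inputs, and apply (3.1) with $w=V$. For $\varphi=\prod_{v\in a}x_v$, the coefficient $c_{\varphi\varphi}$ is the permanent of the principal submatrix $B_{aa}$. The sum over $a$ is $\operatorname{per}(I+B)$. The Markov property follows from Theorem 3.1.

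Suppose $a$ and $b$ are not separated by $c$. Then there is a path from some $v\in a$ to some $v'\in b$, with arrows in either direction, whose noncolliders lie outside $c$ and whose colliders each have a *tail*: a directed path to $c$, possibly of length 0. Choose the path and tails with the least total length. Each tail then meets $c$ only at its end.

If the tail of $\gamma$ first returned to the path at $\delta$, we could use it in place of the stretch from $\gamma$ to $\delta$. Should $\delta$ then be a collider, the rest of the tail serves as its tail. If not, $\delta$ was an endpoint or a noncollider before, and lies outside $c$. The total length would drop, so tails do not return to the path.

If two tails met, take the first vertex $\delta$ of one that lies on the other. Rerouting the path through their initial parts, with $\delta$ as a collider, would again reduce the total length. Hence the path and tails form a tree.

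Put $\alpha=0$, put $\beta_{ij}=\varepsilon\in(0,\frac12)$ on the arrows of this tree, and put all other coefficients equal to 0. Condition on all variables in $c$ being 1. Summing out a collider and its tail of length $l$ leaves a factor proportional to $1+\varepsilon^{l+1}(x+x')$ in its two neighbors on the path. Each remaining arrow of the path contributes $1+\varepsilon xx'$. Both are nonsingular $2\times2$ matrices in $(x,x')$.

The conditional table of $(X_v,X_{v'})$ is proportional to a product of such matrices, so its determinant is nonzero. Before normalization this determinant is a polynomial in $(\alpha,B)$, and it therefore vanishes only on a null set. There are finitely many triples $(a,b,c)$. □

## 6. Regression families

We now allow infinite state spaces. Let $k(y\mid\theta)$ be positive densities with respect to a measure $\mu$ on $\mathbb R$ that is not concentrated at one point. The parameter ranges over an open interval $\Theta$. Let $J$ be the convex hull of the support of $\mu$, and put

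$$M_d(\theta)=\int y^d\,k(y\mid\theta)\,d\mu(y).$$

In a *linear network* the exogenous variables are real, and each other variable has a mechanism $k(x_v\mid\alpha_v+\sum_j\beta_{vj}x_j)$. The predictors must lie in $\Theta$ for all exogenous values and all values of the other variables in $J$. After the variables outside $w$ are absorbed into the intercepts, $Z_w$ has the form

$$Z(\alpha,B)=\int\prod_{v\in w}k(y_v\mid\alpha_v+(By)_v)\,d\mu_w(y).$$

By Lemma 2.1, the product law exists and is Markov if these integrals are finite and do not depend on $\alpha$.

When differentiation under the integral sign is allowed, differentiating $\nu_{vj}$ times in each $\beta_{vj}$ at $B=0$ gives

$$\prod_v M_{o_v}^{(i_v)}(\alpha_v),\qquad i_v=\sum_j\nu_{vj},\quad o_v=\sum_j\nu_{jv}. \tag{6.1}$$

The graph of Example 1 serves as a test. Let $X_1,X_2$ be uniform on $\{\alpha,\alpha'\}\subset\Theta$, and let $Y_1,Y_2$ have predictors $X_1+\beta Y_2$ and $X_2+\beta Y_1$. Write $Z(x_1,x_2;\beta)$ for the corresponding integral.

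We call the family *regular* if two conditions hold.

1. The $M_d$ are finite and can be differentiated any number of times under the integral sign.
2. For one choice of sign and all $x_1,x_2\in\Theta$, the integral $Z(x_1,x_2;\beta)$ is defined and finite for small $\beta$ of that sign. It is smooth up to $\beta=0$, and its derivatives there can be computed under the integral sign.

A regular family *passes the test* if, for all $\alpha,\alpha'\in\Theta$, the product law has $X_1\perp X_2$ for all sufficiently small $\beta$ of that sign.

**LEMMA 6.1.** *If a regular family passes the test, then each $M_d$ is a polynomial of degree at most $d$.*

PROOF. By (6.1), the Taylor series of $Z$ in $\beta$ is

$$\sum_{i,j}\frac{\beta^{i+j}}{i!\,j!}\,M_j^{(i)}(x_1)\,M_i^{(j)}(x_2).$$

We have $M_0=1$. Assume the claim for orders below $d$. A term with $\min(i,j)<d$ then vanishes unless $i=j$, in which case it does not depend on $x_1,x_2$. With $m=M_d^{(d)}/d!$ we obtain

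$$Z(x_1,x_2;\beta)=C(\beta)+\beta^{2d}m(x_1)m(x_2)+o(\beta^{2d}),\qquad C(0)=1.$$

Independence makes the determinant of this $2\times2$ table vanish. The determinant equals $\beta^{2d}(m(\alpha)-m(\alpha'))^2+o(\beta^{2d})$, so $m$ is constant. □

**THEOREM 6.2.** *Suppose $J$ is bounded. Suppose each point of $\Theta$ is the center of a complex disc on which $k(y\mid\cdot)$ is holomorphic for all $y$ and is dominated in modulus by one $\mu$-integrable function of $y$. Then the family is regular, and the following are equivalent.*

(i) *The product law of every linear network is global $G$-Markov.*

(ii) *The family passes the test.*

(iii) *Each $M_d$ is a polynomial of degree at most $d$.*

PROOF. The pairs $(\alpha,B)$ whose predictors lie in $\Theta$ on $J^w$ form an open convex set $\Omega$. Near any such pair the predictors stay in finitely many of the discs. By dominated convergence, $Z$ is real analytic on $\Omega$ and can be differentiated under the integral sign. The same applies to the $M_d$, so the family is regular. Now (i) ⇒ (ii) is clear, and (ii) ⇒ (iii) is Lemma 6.1.

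Assume (iii). In (6.1) we have $\sum_v i_v=\sum_v o_v$. Either some $i_v>o_v$ and the product is zero, or all $i_v=o_v$ and it is constant in $\alpha$. Thus $\partial Z/\partial\alpha_v$ has zero Taylor series at the points with $B=0$, and it vanishes throughout $\Omega$. By convexity, $Z$ does not depend on $\alpha$. □

For instance, the beta densities with parameters $\phi\theta$ and $\phi(1-\theta)$, for fixed $\phi>0$, have $M_d=\prod_{i=0}^{d-1}(\phi\theta+i)/(\phi+i)$. So beta regressions with the identity link give Markov product laws on every directed graph.

A *generalized linear family* has $k(y\mid\theta)\propto e^{\eta(\theta)y}$, where $\eta$ is a smooth map into the interior of the natural parameter space and $\eta'\ne0$.

**THEOREM 6.3.** (a) *Suppose a regular generalized linear family passes the test. Then, after affine changes of $y$ and $\theta$, it is a normal family with fixed variance, the Poisson family or a binomial family with fixed index, in each case with mean $\theta$.*

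(b) *These three families, on their full ranges of means, are regular. Each of their linear networks has a global $G$-Markov product law, provided the coefficient matrix $B$ of the nonexogenous variables has $I-B$ nonsingular in the normal case and spectral radius below 1 in the Poisson case.*

PROOF. (a) By Lemma 6.1 the mean is affine in $\theta$, and it is not constant. We may take it to equal $\theta$. The same lemma shows that the variance is at most quadratic in the mean, first on $\Theta$ and then, by analyticity, on the whole range of means. By Morris (1982), a natural exponential family with this property is an affine image of a normal, Poisson, binomial, gamma, negative binomial or generalized hyperbolic secant family. We show that in the last three cases $Z(x_1,x_2;\beta)=\infty$ for every admissible $\beta\neq0$, contrary to regularity.

Each of these has a Lebesgue or counting density $h(y)e^{-\tau y}/L(\tau)$, where $h(y)\sim cy^{r-1}$ as $y\to\infty$ for some $c,r>0$. The respective functions $h$ are

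$$y^{r-1},\qquad \Gamma(y+r)/y!,\qquad e^{\pi y/2}\,|\Gamma((r+iy)/2)|^2,$$

and the last decays exponentially as $y\to-\infty$. As $\tau\downarrow0$, we have $L(\tau)\sim c\,\Gamma(r)\tau^{-r}$ and $\theta\sim r/\tau$. Hence, for fixed $C$, there is $c'>0$ such that $k(y\mid\theta)\ge c'/R$ whenever $R$ is large, $y\in[R,2R]$ is in the support and $\theta\in[R/C,CR]$.

If $\beta>0$, each large square $[R,2R]^2$ therefore contributes at least a fixed positive amount to $Z$, and infinitely many such squares are disjoint. In the gamma and negative binomial cases $\beta<0$ is inadmissible, since the predictor must stay positive. In the remaining case $k(-y\mid-\theta)=k(y\mid\theta)$, and for $\beta<0$ we use the squares $[R,2R]\times[-2R,-R]$.

(b) The binomial case follows from Theorem 6.2.

In the normal case, regularity follows by dominated convergence, and a change of variables gives $Z=|\det(I-B)|^{-1}$. The submatrix of $I-B$ outside an anterior set is nonsingular by block triangularity, so Lemma 2.1 applies. This case is due to Koster and Spirtes.

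In the Poisson case $B\ge0$ and $\alpha>0$, and every principal submatrix of $B$ has spectral radius below 1. The constancy of $Z$ is a form of the Lagrange expansion of Good (1960), for which we give a direct proof.

Let $b_j$ be the $j$th column of $B$. The positive vector $h=(I-B')^{-1}\mathbf 1$ satisfies $h\cdot b_j<h_j$ for all $j$. For small $\varepsilon>0$, the vector with entries $\sigma_v=e^{\varepsilon h_v}-1$ then satisfies

$$\sigma\cdot b_j<\varepsilon h_j,\qquad e^{\sigma\cdot b_j}\,(h\cdot b_j)\le\kappa h_j$$

for all $j$ and some $\kappa<1$. The bound $k(y\mid\theta)\le\exp\{\theta(e^t-1)-ty\}$ shows that the summand of $Z$ is at most

$$\exp\Big\{\sigma\cdot\alpha-\sum_jy_j(\varepsilon h_j-\sigma\cdot b_j)\Big\}.$$

So $Z(\alpha)\le Ce^{\sigma\cdot\alpha}$. Since $\partial_\theta k(y\mid\theta)=k(y-1\mid\theta)-k(y\mid\theta)$, the same bound justifies termwise differentiation of every order and gives regularity. Differentiating in $\alpha_j$ and shifting $y_j$ by 1, we find

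$$\partial_jZ(\alpha)=Z(\alpha+b_j)-Z(\alpha).$$

Thus $\Lambda=\max_j\sup_{\alpha>0}e^{-\sigma\cdot\alpha}|\partial_jZ(\alpha)|/h_j$ is finite. The mean value theorem applied to the right side gives $\Lambda\le\kappa\Lambda$. Hence $\Lambda=0$, and $Z$ does not depend on $\alpha$. □

**REMARK 6.1.** Different cycle components may use different families among those satisfying Theorem 6.2(iii) or Theorem 6.3(b). The intercepts may be arbitrary admissible functions of the variables in earlier components. Integrating out the components from last to first verifies the hypothesis of Lemma 2.1. This supplies parametric Markov models with both discrete and continuous variables on cyclic directed graphs.

## 7. Some remaining questions

A first question is computational. Corollary 5.1 reads gradedness directly off the means of binary mechanisms. For larger state spaces the proof of Theorem 3.1 shows that a grading exists but gives no efficient way to find it, nor a useful bound on the size of a network that exhibits its absence.

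Second, Theorem 5.2 covers directed graphs only. We do not know whether every reciprocal graph, with lines inside its cycles, has a positive binary law whose conditional independencies are exactly its separations.

Finally, for infinite state spaces we have assumed a linear predictor and finite moments. Linear equations with Cauchy errors have the Markov property without having moments. A characterization for general state spaces will therefore need something in place of polynomial degree.
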